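# A Bloch Theorem for the Scaled Relative Graph

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper shows that the Scaled Relative Graph (SRG) of Hannah, Ryu, and Yin [6] can certify that a Lipschitz operator in dimension at least two is affine, or nearly so. The SRG $\mathcal G(A)$ is a planar set that records how an operator $A$ stretches and turns differences of points. One usually reads it by asking which disks or half-planes contain it. We ask which disks it contains.

The question comes from the worked examples of [6]. The affine maps of the plane computed there have points and circles as their SRGs, while the SRG of the nonlinear map $(u,v)\mapsto(u,v+2v^3)$ is dense in a half-plane. Must nonlinearity thicken the SRG, and if so, by how much?

We measure thickness by the *inradius* $\rho(A)$, the supremum of the radii of disks contained in $\mathcal G(A)$, taken to be $0$ if there are none. We measure nonlinearity by the Zygmund seminorm
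$$N(A)=\sup_{x,\ h\ne0}\frac{\|A(x+h)-2Ax+A(x-h)\|}{\|h\|}.$$
A continuous operator is affine exactly when $N(A)=0$.

**Theorem 1** *There is a universal constant $C$ with the following property. Let $\mathbb H$ be a real Hilbert space of dimension at least $2$, and let $A:\mathbb H\to\mathbb H$ be Lipschitz. If $\mathbb H$ is finite-dimensional, or if $A$ is a gradient, then*
$$N(A)\le C\rho(A).$$

Thus three evaluations of $A$ at equally spaced collinear points can guarantee a disk of definite size inside the SRG. The constant does not depend on the dimension, the Lipschitz constant, or the shape of the SRG. The linear dependence on $\rho(A)$ is optimal. Our proof uses compactness and gives an explicit constant only in dimension two.

The inequality fails for general Lipschitz operators on $\ell^2$ (Example 3), but a weaker statement survives.

**Theorem 2** *For every $\varepsilon>0$ there is $\eta>0$ such that every $L$-Lipschitz operator on a real Hilbert space of dimension at least $2$ with $\rho(A)\le\eta L$ satisfies $N(A)\le\varepsilon L$. In particular, such an operator is affine if its SRG has empty interior.*

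In the other direction, we show that in even or infinite dimension every nonempty bounded connected open set, together with its mirror image, is the SRG of a smooth operator (Theorem 3).

The SRG was developed in [6, 15]. Its shape for linear operators was determined by Huang, Ryu, and Yin [8] and by Pates [12]. Winding numbers, our basic tool, are already used for matrices in [8]. The closest nonlinear results predate the SRG and concern particular shapes. An SRG inside the unit circle describes an isometry, the subject of the Mazur–Ulam theorem [11]. A thin annulus describes the near-isometries of John [9], and a vertical strip implies the condition from which Reimann [14] derived Zygmund regularity. Kovalev and Onninen [10] study invertibility under a condition that confines the SRGs of the Jacobians to a sector. Our theorems assume no containing shape, so they also apply to thin spirals, combs, and grids. The title refers to Bloch's theorem on disks in the image of a holomorphic function. The rescaling and doubling arguments follow the pattern of [17, 13].

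## 2 Operators

This section fixes notation and lists the classical facts we use. Operators are single-valued and defined everywhere unless we say otherwise. Write $\Delta_h^2A(x)=A(x+h)-2Ax+A(x-h)$, write $B(x,r)$ for a closed ball, and write $\Pi_E$ for the orthogonal projection onto $E$. The letter $C$ denotes constants that may change from line to line.

*The SRG.* For $u\neq0$, let
$$z(u,v)=\frac{\langle u,v\rangle+i\sqrt{\|u\|^2\|v\|^2-\langle u,v\rangle^2}}{\|u\|^2}.$$
Splitting $v$ into components parallel and perpendicular to $u$ gives
$$|z(u,v)-z(u,v')|\le\|v-v'\|/\|u\|.\tag{1}$$
The set $\mathcal G(A)$ consists of the numbers $s_A(x,y)=z(y-x,Ay-Ax)$, $x\neq y$, and their conjugates. It is bounded exactly when $A$ is Lipschitz. We also use the coordinates $(\operatorname{Re}z,|z|^2)$, writing
$$\Phi(u,v)=\frac{(\langle u,v\rangle,\|v\|^2)}{\|u\|^2},\qquad \Phi_A(x,y)=\Phi(y-x,Ay-Ax).$$
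These definitions make sense for a map from a subspace $E\subseteq\mathbb H$ into $\mathbb H$.

*Normalization.* For $c,r>0$, $a\in\mathbb R$, and $x_0,b\in\mathbb H$, replacing $A$ by $x\mapsto(c/r)A(x_0+rx)+ax+b$ multiplies both $N$ and $\rho$ by $c$. It also takes gradients to gradients.

*Affine approximation.* For a ball $B$ of radius $r$, define
$$\delta(B)=\sup\left\{\frac{\|\Delta_h^2A(y)\|}{\sqrt{r\|h\|}}\ :\ y\pm h\in B,\ h\neq0\right\}\le N(A).$$
Suppose $A$ is continuous and its domain has dimension at most $5$. Whitney's inequality [4] provides an affine map $L$ with $\|A-L\|\le C\sup_{y\pm h\in B}\|\Delta_h^2A(y)\|$ on $B$. The scalar inequality extends to Hilbert-valued maps by choosing $L$ to interpolate $A$ at the vertices of an inscribed regular simplex. Hence $\psi=A-L$ satisfies
$$\|\psi\|\le C\delta(B)r\ \text{ on }B,\qquad \|\psi(x)-\psi(y)\|\le C\delta(B)\sqrt{r\|x-y\|}\ \text{ on }\tfrac12B,\tag{2}$$
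where $\frac12B$ is the concentric ball of half the radius. The second bound follows from the first by iterating
$$\psi(x+h)-\psi(x)=\tfrac12\big(\psi(x+2h)-\psi(x)\big)-\tfrac12\Delta_h^2\psi(x+h)$$
until the step is comparable to $r$.

*Regularity.* Suppose $f$ is continuous on $\mathbb R^m$ and its distributional Laplacian is the divergence of a bounded field. The Calderón–Zygmund estimates [16] give $f\in W^{1,p}_{\rm loc}$ for all $p<\infty$. Thus $f$ is differentiable almost everywhere, and its pointwise and distributional derivatives agree [5]. Lipschitz maps from $\mathbb R^m$ into a Hilbert space are also differentiable almost everywhere [2].

*Growth.* If $f$ is continuous on $\mathbb R^m$ and $N(f)<\infty$, repeated doubling of $x$ gives $f(x)=O(\|x\|\log\|x\|)$ at infinity. This yields a Liouville theorem.

**Lemma 1** *Let $m\geq2$, and let $f:\mathbb R^m\to\mathbb R^m$ be continuous with $N(f)<\infty$. Then $f$ is affine if either*

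1. *$\langle\Delta_u^2f(x),u\rangle=0$ for all $x,u$, or*
2. *the symmetric part of the distribution $Df$ is a scalar distribution times $I$.*

*Proof* The map $f$ is a tempered distribution. In the first case, $\partial_u^2\langle f,u\rangle=0$, so $\langle\xi,u\rangle^2\langle\hat f,u\rangle=0$ for every $u$. In the second, $\xi_i\hat f_j+\xi_j\hat f_i=0$ and $\xi_i\hat f_i=\xi_j\hat f_j$ for $i\ne j$, so $(\xi_i^2+\xi_j^2)\hat f_i=0$. In both cases $\hat f$ is supported at the origin, and $f$ is a polynomial. A polynomial with $N(f)<\infty$ is affine. □

## 3 The Inradius of the SRG

### 3.1 Thin maps

Having a small image is not preserved by uniform limits, so we work with a consequence that is.

**Definition 1** A continuous map $\varphi:X\to\mathbb R^2$ is **$\rho$-thin** if the following holds for any two freely homotopic loops $\gamma_0,\gamma_1$ in $X$: the set of points off both curves $\varphi\circ\gamma_0$, $\varphi\circ\gamma_1$ about which their winding numbers differ contains no disk of radius greater than $\rho$. The map is **thin** if it is $0$-thin.

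The set in this definition is open, so for a thin map it is empty. Thinness is preserved by precomposition with continuous maps and by postcomposition with invertible affine maps. In the next two lemmas, limits may be taken along a free ultrafilter.

**Lemma 2**

1. *If $\varphi(X)$ contains no disk of radius greater than $\rho$, then $\varphi$ is $\rho$-thin.*
2. *A locally uniform limit of $\rho_k$-thin maps with $\rho_k\to0$ is thin.*
3. *A thin map on an open subset of $\mathbb R^m$ has rank at most one wherever it is differentiable.*
4. *If $m\ge3$ and a pair of quadratic forms is thin on the unit sphere of $\mathbb R^m$, then its values on that sphere lie on a line.*

*Proof* 1. A point about which the winding numbers differ lies in the image of the homotopy.

2. If the winding numbers of the limit differ on a closed disk, so do those of all sufficiently close maps.

3. The derivative is a limit of rescalings, so it is thin. A linear map of rank two is not thin.

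4. The image has measure zero by part 3 and Sard's theorem. By Brickman's theorem [3], the image of the unit sphere under a pair of real quadratic forms is convex when $m\geq3$. □

**Lemma 3 (Limit Lemma)** *Let $A_k$ be continuous operators with $\rho(A_k)\to0$. Let $R_k,\ell_k\ge1$ and $c_k\in\mathbb R^2$, and put*
$$\pi_k(z)=\big(\operatorname{Re}z,\ |z|^2/(2R_k)\big).$$
*Let $z_k$ be the composition of $s_{A_k}$ with a continuous map from $X$ into pairs of distinct points, and suppose $|z_k|=O(R_k)$ on compact sets. Then any locally uniform limit of $(\pi_k\circ z_k-c_k)/\ell_k$ is thin.*

*Proof* Homotopies have compact images, so we may assume $X$ is compact and $|z_k|\le CR_k$. The map $\pi_k$ is $C'$-Lipschitz on $\{|z|\le(C+1)R_k\}$ and determines $z$ up to conjugation. If the image of $\pi_k\circ z_k$ contains a disk of radius $r$, then $\mathcal G(A_k)$ therefore contains a disk of radius $\min(1,r/C')$. Apply parts 1 and 2 of Lemma 2. □

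### 3.2 Example calculations

*Example 1 (a kink)* Let $v$ be a unit vector and $Ax=ax+r|\langle x,v\rangle|v$, with $a\in\mathbb R$ and $r>0$. Then $N(A)=2r$. By (1), $\mathcal G(A)$ lies in the closed disk of radius $r$ about $a$. Hence $C\geq2$ in Theorem 1.

*Example 2 (the line)* On $\mathbb R$, the map $x\mapsto|x|$ has SRG $[-1,1]$. Both theorems therefore need dimension at least two.

*Example 3 (a bent shift)* On $\ell^2$, for $0<\varepsilon<1$, let
$$A(x_1,x_2,\dots)=\big(\sqrt{1-\varepsilon^2}\,x_1,\ \varepsilon|x_1|,\ x_2,\ x_3,\dots\big).$$
Its SRG lies in the annulus $\sqrt{1-\varepsilon^2}\le|z|\le1$. Thus $\rho(A)\le\varepsilon^2/2$, while $N(A)=2\varepsilon$. So Theorem 1 does not extend to all Lipschitz operators on $\ell^2$, and necessarily $\eta=O(\varepsilon^2)$ in Theorem 2.

*Example 4 (three eigenvalues)* The SRG of a symmetric matrix with three distinct eigenvalues has interior [8, Corollary 4.4]. The inequality of Theorem 1 therefore cannot be reversed for individual operators. Corollary 3 gives a converse for classes.

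## 4 Thin Graphs and Affine Operators

### 4.1 The plane

For $f:\mathbb C\to\mathbb C$, the difference quotient $q_f(x,y)=(f(y)-f(x))/(y-x)$ takes values in $\mathcal G(f)$. The next proposition therefore proves Theorem 1 in dimension two.

**Proposition 1** *Let $f:\mathbb C\to\mathbb C$ be continuous with $N(f)<\infty$. If $q_f$ is $\rho$-thin, then*
$$N(f)\le\frac{6\rho}{\pi}\int_{\mathbb C}\frac{d^2w}{|w^3-w|}.$$

*Proof* The loops $\theta\mapsto(x,x+re^{i\theta})$ are all homotopic. Let $\alpha w+\beta\bar w$ be the linear part of the approximation (2) on $B(x,r)$. The image of the corresponding loop under $q_f$ is within $CN(f)$ of $\alpha+\beta e^{-2i\theta}$. It has winding number $-2$ on the open disk of radius $|\beta|-CN(f)$ about $\alpha$.

The image of the loop for $(x,r)=(0,1)$ has winding number zero outside a fixed disk. Since $q_f$ is $\rho$-thin, $|\beta|$ is bounded independently of $x$ and $r$. The mollification of $f$ at scale $r$ has $\bar\partial$-derivative $\beta+O(N(f))$ at $x$. Hence $\bar\partial f\in L^\infty$, and the regularity statement of Section 2 applies.

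At a point of differentiability, put $\alpha_x=\partial f(x)$ and $r_x=|\bar\partial f(x)|$. Letting the loops shrink to two such points $x,y$, we find that
$$\{w:|w-\alpha_x|<r_x,\ |w-\alpha_y|>r_y\}$$
contains no disk of radius greater than $\rho$. This set contains a disk of diameter $\min(2r_x,\ |\alpha_x-\alpha_y|+r_x-r_y)$ whenever that number is positive. So
$$r_x>\rho\quad\Longrightarrow\quad|\alpha_x-\alpha_y|+r_x-r_y\le2\rho.\tag{3}$$

If $r_x\le3\rho$ for all $x$, let $g=f$. Otherwise fix $x$ with $r_x>3\rho$. By (3), $r_y>\rho$ for all $y$. Adding (3) to the same inequality with $x,y$ exchanged gives $|\alpha_y-\alpha_x|\le2\rho$. In this case let $g(w)=\overline{f(w)-\alpha_xw}$.

Either way, $N(g)=N(f)$ and $|\bar\partial g|\le3\rho$. The Cauchy–Pompeiu formula on large disks gives
$$g(1)-2g(0)+g(-1)=-\frac2\pi\int_{\mathbb C}\frac{\bar\partial g(w)}{w^3-w}\,d^2w,$$
since the growth bound makes the boundary term tend to zero. Apply this to $w\mapsto g(x_0+hw)/h$ for all $x_0$ and $h\neq0$. □

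### 4.2 Three-dimensional subspaces

**Proposition 2** *Let $E\subseteq\mathbb H$ be a three-dimensional subspace. Let $A:E\to\mathbb H$ be continuous and differentiable almost everywhere, with $\Phi_A$ thin. Then either $A$ is affine, or $u\mapsto\langle DA(x)u,u\rangle$ is a multiple of $\|u\|^2$ for almost every $x$.*

*Proof* Suppose the second alternative fails on a set of positive measure. By the theorems of Lusin and Egorov, that set has a compact subset $F_0$ of positive measure on which $DA$ is continuous and differentiability is uniform. Fix a density point $x_0\in F_0$ and let $M=DA(x_0)$.

On the unit sphere of $E$, the map $u\mapsto\Phi(u,Mu)$ is the limit of $\Phi_A(x_0,x_0+ru)$ as $r\to0$. By Lemma 2, its values lie on a line. The line is not vertical, because
$$\mu(u)=\langle Mu,u\rangle/\|u\|^2$$
is not constant. Subtracting a multiple of $I$ from $A$ changes $\Phi_A$ by an invertible affine map. We may therefore assume the line is horizontal, so that $\|Mu\|=R\|u\|$ for some $R>0$.

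Choose unit vectors $u_0,\xi$ and numbers $c>0$, $0<\kappa<1/4$ such that $\partial_\xi\mu\ge c$ on $B(u_0,2\kappa)$. Let $\mathcal C=\{ru:r>0,\ \|u-u_0\|<\kappa\}$. Take $\varepsilon>0$ small in terms of $c,\kappa,R$. For small $r_1$, the set $F=F_0\cap B(x_0,r_1)$ satisfies
$$\|A(x+w)-Ax-Mw\|\le\varepsilon\|w\|\qquad(x\in F,\ \|w\|\le10r_1).\tag{4}$$

*Step 1: If $x,y\in F$ and $y-x\in\mathcal C$, then $\|Ay-Ax\|=R\|y-x\|$.*

Write $y-x=ru$ with $\|u-u_0\|<\kappa$, so that $r<4r_1$. Let $\Phi_A(x,y)=(a,b)$ and $u_\tau=u+\tau\xi$ for $|\tau|\le\kappa$. Move a pair $(x',r')$ as follows: start at $(x,r)$, increase $r'$ to $4r_1$, slide $x'$ along the segment to $x_0$, and decrease $r'$ to $0$.

As a function of $\tau$ and the time of this motion, $\Phi_A(x',x'+r'u_\tau)$ extends continuously to a closed rectangle, with value $(\mu(u_\tau),R^2)$ on the final side. The extension is a uniform limit of thin maps, so it is thin. By (4), applied at $x_0$ during the slide, we have throughout
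$$\big\|\big(A(x'+r'u_\tau)-Ax'\big)/r'-Mu_\tau\big\|\le2\varepsilon.$$

We now locate the points of the boundary at which the first coordinate equals $a$. On the sides $\tau=\pm\kappa$, the first coordinate minus $a$ has the sign of $\tau$, since $|\mu(u_{\pm\kappa})-\mu(u)|\ge c\kappa$ and $a=\mu(u)+O(\varepsilon)$. On the final side, the first coordinate is strictly increasing and equals $a$ once. On the initial side, (4) at $x$ and at $y$ gives
$$\big(A(x+ru_\tau)-Ax\big)/r=Mu_\tau+w_0+\tau w_1(\tau),\qquad\|w_0\|,\|w_1(\tau)\|\le2\varepsilon,$$
with $w_0$ independent of $\tau$. There the first coordinate minus $a$ is $\mu(u_\tau)-\mu(u)+O(\varepsilon|\tau|)$, which again has the sign of $\tau$.

The image of the boundary thus meets the vertical line through $(a,0)$ exactly twice, crossing it at $(a,b)$ and at $(a,R^2)$. If $b\neq R^2$, it has winding number $\pm1$ about the points between them. This contradicts thinness.

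*Step 2: $A$ is affine on a set of positive measure.*

The set $F'=F\cap(x_0+\mathcal C)$ has positive measure. Fix $y\in F'$. By Step 1, the function $x\mapsto\|Ay-Ax\|^2-R^2\|y-x\|^2$ vanishes on $F$ near the density point $x_0$. Its derivative at $x_0$ is therefore zero. In the direction $w=y-x_0$, this says
$$\langle Ay-Ax_0,Mw\rangle=R^2\|w\|^2.$$
Both vectors on the left have norm $R\|w\|$, so $Ay=Ax_0+M(y-x_0)$.

*Step 3: $A$ is affine everywhere.*

Fix any $y\in E$ and let $d=Ay-Ax_0-M(y-x_0)$. At almost every $x\in F'$ we have $DA(x)=M$. At such points, $\Phi_A(\cdot,y)$ has the same derivative as the rational map $x\mapsto\Phi(y-x,M(y-x)+d)$. By Lemma 2, this rational map has rank at most one on a set of positive measure, and hence everywhere.

Write $y-x=\omega/p$ with $\|\omega\|=1$ and $p>0$. The map becomes
$$\big(\mu(\omega)+p\langle\omega,d\rangle,\ R^2+2p\langle M\omega,d\rangle+p^2\|d\|^2\big).$$
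For every $\nu\in E$ perpendicular to $\omega$, the rank condition gives
$$\big(\partial_\nu\mu(\omega)+p\langle\nu,d\rangle\big)\big(\langle M\omega,d\rangle+p\|d\|^2\big)=p\langle\omega,d\rangle\langle M\nu,d\rangle.$$
Suppose $d\ne0$. The coefficient of $p^2$ shows that $d\perp E$. The coefficient of $p$ then shows that $\mu$ is constant, which is false. Hence $d=0$. □

## 5 Proving the Inradius Bound

We would like to apply Proposition 2 to a limit of counterexamples normalized by $N=1$. There are two obstacles: their linear parts may diverge, and a map with finite $N$ may be nowhere differentiable. Lemma 5 removes both.

### 5.1 Balls and slices

For $B=B(x,r)\subseteq\mathbb H$, the quantity
$$\sigma(B)=\inf_{a\in\mathbb R}\ \sup_{\|u\|\le r}\frac{\|A(x+u)-Ax-au\|}{r}$$
measures how far $A$ is from a scalar map on $B$. Two balls are *one step apart* if one contains the other and the ratio of their radii is at most $2$. If $B'\subseteq B$ are one step apart, then
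$$|\sigma(B)-\sigma(B')|\le C_1\delta(B),\tag{5}$$
with $C_1$ universal. To see this, apply (2) in each affine plane through the two centers. Note also that balls $B(x,r)$ with $\|x\|\le j$ and $1/j\le r\le j$ can be reached from $B(0,1)$ in a number of steps depending only on $j$.

We next explain how to take limits when the dimension varies. Let $A_k:\mathbb H_k\to\mathbb H_k$ be continuous, with $\dim\mathbb H_k\ge3$ and $A_k0=0$. Suppose $\delta\le C_2$ for $A_k$ on all balls within $k$ steps of the unit ball. We take limits along a fixed free ultrafilter and discard sets of indices that do not belong to it. Bounded sequences $u_k\in\mathbb H_k$, modulo those tending to zero, form a Hilbert space $\mathbb H_\infty$ with $\langle u,v\rangle=\lim\langle u_k,v_k\rangle$, called the ultraproduct [2].

A *slice* is a sequence of subspaces $E_k\subseteq\mathbb H_k$ of a fixed dimension $3$, $4$, or $5$. A choice of orthonormal bases identifies every $E_k$ with a subspace $E\subseteq\mathbb H_\infty$. Any five bounded sequences lie in a slice. By (2), on a slice we can write
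$$A_k=L_k+\psi_k,\tag{6}$$
where $L_k:E_k\to\mathbb H_k$ is the linear part of the approximation on the unit ball. On each fixed ball, for large $k$, the maps $\psi_k$ are bounded and equicontinuous, with constants independent of the slice. Their limit $\psi:E\to\mathbb H_\infty$ is continuous and has $N(\psi)\le C_2$. By equicontinuity, the inner products used below converge locally uniformly.

### 5.2 Large linear parts

Call $A$ *admissible* if it satisfies the hypotheses of Theorem 1 and $\dim\mathbb H\ge3$.

**Lemma 4** *There is a universal integer $K$ with the following property. If $A$ is admissible, $\delta(B)>K\rho(A)$, and $\sigma(B)\ge K\delta(B)$, then some ball $B'$ within $K$ steps of $B$ has $\delta(B')>2\delta(B)$.*

*Proof* Otherwise, take a counterexample $A_k$ for each $K=k$. Normalize so that $B$ is the unit ball, $\delta(B)=1$, $A_k0=0$, and $\langle A_ko_k,o_k\rangle=0$ for some unit vector $o_k$. Then $\rho(A_k)\to0$, and Section 5.1 applies with $C_2=2$. Since $\sigma(B)\ge k$, (6) gives
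$$R_k=\sup_{\|u\|=1}\|A_ku\|\to\infty.$$

Choose $y_k\pm h_k\in B$, $h_k\neq0$, such that $d_k=\Delta^2_{h_k}A_k(y_k)$ has norm at least $\frac12\sqrt{\|h_k\|}$. For large $k$ we have $\|h_k\|>1/25$, since otherwise $\delta(B(y_k,1/25))\ge5/2$. The limits $y,h,d$ therefore satisfy $d\neq0$. On any slice containing $y_k,h_k$, we have $d=\Delta_h^2\psi(y)$. We will show that $d=0$.

By (6), the formula $Tu=\lim A_ku_k/R_k$ defines a linear operator on $\mathbb H_\infty$. It has norm one and $\langle To,o\rangle=0$, so it is not a multiple of $I$. Let $\pi_k$ be as in Lemma 3. On a slice, for unit $u$ and $r>0$,
$$\pi_k\big(s_{A_k}(x,x+ru)\big)=Q_k(u)+\big(\langle w,u\rangle,\langle w,Tu\rangle\big)+o(1)\tag{7}$$
locally uniformly, where
$$Q_k(u)=\Big(\langle L_ku,u\rangle,\frac{\|L_ku\|^2}{2R_k}\Big),\qquad w=\frac{\psi(x+ru)-\psi(x)}r.$$
On the whole unit sphere of $\mathbb H_k$, define
$$p_k(u)=\Big(\langle A_ku,u\rangle,\frac{\|A_ku\|^2}{2R_k}\Big),$$
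and let $\ell_k\le3R_k$ be the diameter of its range. On slices, $p_k=Q_k+O(1)$.

**Case 1: $\ell_k\to\infty$.** For unit vectors, put $g(u)=\lim(p_k(u_k)-p_k(o_k))/\ell_k$. On each slice, $g$ is the limit of the bounded sequence of pairs of quadratic forms
$$\big(Q_k(u)-p_k(o_k)\|u\|^2\big)/\ell_k.$$
So $g$ is well defined, and its range has diameter one. By Lemmas 3 and 2, any three values of $g$ are collinear. Since $g(o)=0$, there is a unit vector $(\alpha,\beta)$ perpendicular to all of them.

We claim that $W=\alpha I+\beta T$ is surjective. On the unit sphere, the maps $F_k(u)=\alpha u+\beta A_ku/R_k$ satisfy
$$\|F_k(u)\|^2=\alpha^2+\frac{2\beta}{R_k}\,(\alpha,\beta)\cdot p_k(u).$$
The oscillation of $(\alpha,\beta)\cdot p_k$ is $o(\ell_k)$, as one sees by evaluating $g$ at nearly extremal sequences. Hence $\|F_k\|$ tends uniformly to a constant $c$, and $\|Wu\|=c\|u\|$. Since $T$ is not a multiple of $I$, we have $c>0$.

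If the $A_k$ are gradients, then $\Pi_ET$ has zero circulation on every slice. So $W$ is symmetric and $W^2=c^2I$. If the $\mathbb H_k$ are finite-dimensional, consider the odd part of $F_k$. It differs from $F_k$ by at most $1/R_k$, so it does not vanish. An odd self-map of a finite-dimensional sphere has odd degree [7, Proposition 2B.6]. The odd part therefore takes every direction, and so does $W$. This proves the claim. It is the only place where we use finite dimension or the gradient hypothesis.

Choose $v$ with $Wv=d$. Take a slice containing $y_k,h_k$, a representative of $v$, and representatives of two unit vectors at which $g$ differs. Since $g$ is analytic and nonconstant on the unit sphere of $E$, its differential is nonzero at a dense set of points $u$. Through such a point choose a great circle $u(\theta)$ with $u(0)=u$ and $\tau=(g\circ u)'(0)\neq0$. Then
$$Q_k(u(\theta/\ell_k))-Q_k(u)\to\theta\tau$$
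locally uniformly. Fix $r>0$ and write $w=w(x)$ in (7). By Lemma 3, the map
$$(\theta,x)\mapsto\theta\tau+\big(\langle w(x),u\rangle,\langle w(x),Tu\rangle\big)$$
is thin.

For each $x$, this map traces a line parallel to $\tau$, whose coordinate along $(\alpha,\beta)$ is $\langle w(x),Wu\rangle$. If two points $x,x'$ gave different lines, then for large $\Theta$ the image of the boundary of $[-\Theta,\Theta]\times[x,x']$ would wind around a point between them. So $\langle w(x),Wu\rangle$ is independent of $x$.

By continuity, $\langle\psi(x+u)-\psi(x),Wu\rangle$ is independent of $x$ for every $u\in E$. Part 1 of Lemma 1 shows that $\Pi_EW^*\psi$ is affine. Therefore $\|d\|^2=\langle\Delta_h^2\psi(y),Wv\rangle=0$.

**Case 2: $\ell_k$ is bounded.** Now $\langle A_ku,u\rangle=O(1)$ and $\|A_ku\|=R_k+O(1)$ uniformly on the unit sphere. Polarizing on slices by means of (6), we obtain, uniformly for unit $a,b\in\mathbb H_k$,
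$$\langle A_ka,b\rangle+\langle a,A_kb\rangle=O(1),\qquad\langle A_ka,A_kb\rangle=R_k^2\langle a,b\rangle+O(R_k).$$
Given unit vectors $u_k$, choose unit vectors $u_k'\perp u_k$ with $A_ku_k=R_ku_k'+O(1)$. For every unit $b$,
$$\langle A_ku_k',b\rangle=-\langle A_ku_k,A_kb\rangle/R_k+O(1)=-R_k\langle u_k,b\rangle+O(1).$$
Hence $A_ku_k'=-R_ku_k+O(1)$.

Identify $\operatorname{span}(u_k,u_k')$ with $\mathbb C$ by $u_k=1$ and $u_k'=i$. For any bounded sequence $x_k$, (6) shows that the maps
$$\zeta\mapsto A_k(x_k+\zeta)-A_kx_k-iR_k\zeta$$
are locally bounded and equicontinuous. Let $f:\mathbb C\to\mathbb C$ be the limit of their projections onto this plane. Then $N(f)\le2$, and expanding the squared norm gives
$$\pi_k\big(s_{A_k}(x_k+\zeta,x_k+\zeta')\big)-(0,R_k/2)\to\big(\operatorname{Re}q_f(\zeta,\zeta'),\operatorname{Im}q_f(\zeta,\zeta')\big).$$
By Lemma 3, $q_f$ is thin. By Proposition 1, $f$ is affine. In particular, $\langle\Delta^2_{ru_k}A_k(x_k),u_k\rangle\to0$ for every $r>0$.

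Now take a slice containing $y_k,h_k,d_k$. Since $x_k$ and $u_k$ were arbitrary, part 1 of Lemma 1 shows that $\Pi_E\psi$ is affine. Hence $\|d\|^2=\langle\Delta_h^2\psi(y),d\rangle=0$. □

**Lemma 5** *Let $K'=K+4KC_1$. If $A$ is admissible, $N(A)=1$, and $\sigma(B)\ge K'$, then $\delta(B)\le K\rho(A)$.*

*Proof* Suppose $\delta(B)>K\rho(A)$ and put $B_0=B$. Given $B_j$ with $\delta(B_j)>K\rho(A)$ and $\sigma(B_j)\ge K$, Lemma 4 applies because $\delta\le1$. We can therefore choose $B_{j+1}$ within $K$ steps of $B_j$ so that $\delta(B_{j+1})>2\delta(B_j)$, and so that $\delta\le2\delta(B_{j+1})$ on every ball within $K$ steps of $B_j$. By (5),
$$\sigma(B_{j+1})\ge K'-2KC_1\sum_{i=1}^{j+1}\delta(B_i)\ge K'-4KC_1=K.$$
The construction thus continues forever, which contradicts $\delta\le1$. □

### 5.3 Bounded linear parts

**Lemma 6** *Let $A_k$ be continuous operators on Hilbert spaces of dimension at least $3$, with $N(A_k)$ bounded and $\rho(A_k)\to0$. Suppose there is $C_3$ such that, for each $j$ and all sufficiently large $k$, $A_k$ has $\sigma\le C_3$ on every ball within $j$ steps of the unit ball. Then $\Delta^2_{h_k}A_k(0)\to0$ for any unit vectors $h_k$.*

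*Proof* Otherwise, pass to a subsequence on which $d_k=\Delta^2_{h_k}A_k(0)$ is bounded away from zero. After subtracting constants and multiples of $I$, we have $A_k0=0$, and the $A_k$ are uniformly bounded on their unit balls. On a three-dimensional slice containing $h_k,d_k$, they have a continuous limit $A:E\to\mathbb H_\infty$ with $N(A)<\infty$. By Lemma 3 with $R_k=\ell_k=1$, $\Phi_A$ is thin.

For every ball $B(x,r)\subset E$, there is $a\in\mathbb R$ with $\|A(x+u)-Ax-au\|\le(C_3+1)r$ for $\|u\|\le r$. So the derivative of any mollification of $A$ is, at every point, within a fixed distance of a multiple of the inclusion $E\to\mathbb H_\infty$.

Put $f=\Pi_EA$. It follows that $A-f$ is Lipschitz, and that the distributions $\partial_jf_i$ and $\partial_if_i-\partial_jf_j$ are bounded for $i\ne j$. For any $l\neq i$,
$$\sum_j\partial_j^2f_i=\sum_{j\ne i}\partial_j(\partial_jf_i)+\partial_i(\partial_if_i-\partial_lf_l)+\partial_l(\partial_if_l).$$
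By the regularity statements of Section 2, $f\in W^{1,p}_{\rm loc}$ for all $p<\infty$, and $A$ is differentiable almost everywhere.

By Proposition 2, either $A$ is affine or $f$ satisfies part 2 of Lemma 1. In both cases $f$ is affine. Since $d=\lim d_k$ lies in $E$, we get $\|d\|^2=\langle\Delta_h^2f(0),d\rangle=0$, a contradiction. □

### 5.4 Proofs of Theorems 1 and 2

Proposition 1 covers dimension two, so assume the dimension is at least three.

*Proof of Theorem 1* If no constant works, there are admissible $A_k$ with $N(A_k)=1$ and $\rho(A_k)\to0$. Normalize so that $\|\Delta^2_{h_k}A_k(0)\|\ge1/2$ for a unit vector $h_k$. The unit ball then has $\delta\ge1/2$. By Lemma 5, it has $\sigma<K'$ for large $k$.

Follow any chain of $j$ steps from the unit ball, and consider the last ball in it with $\sigma<K'$. By (5), the next step raises $\sigma$ by at most $C_1$. By Lemma 5, each later step raises it by at most $C_1K\rho(A_k)$. The final ball therefore has
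$$\sigma\le K'+C_1+jC_1K\rho(A_k).$$
Lemma 6 applies with $C_3=K'+C_1+1$ and contradicts the choice of $h_k$. □

*Proof of Theorem 2* We may take $L=1$. If the claim fails for some $\varepsilon$, normalization gives nonexpansive $A_k$ and unit vectors $h_k$ with $\rho(A_k)\to0$ and $\|\Delta^2_{h_k}A_k(0)\|\ge\varepsilon$. These operators have $N\le2$ and $\sigma\le1$ on every ball. This contradicts Lemma 6. □

## 6 Which Regions Are SRGs

We first list the Lipschitz operators whose SRG has no interior.

**Corollary 1** *Let $\dim\mathbb H\ge2$, and let $A$ be Lipschitz. Then $\mathcal G(A)$ has empty interior if and only if $A$ is affine and one of the following holds:*

1. *$\dim\mathbb H=2$;*
2. *its linear part is $aI+bV$, with $a,b\in\mathbb R$ and $V$ a linear isometry, not necessarily onto;*
3. *its linear part is $aI+S$, with $a\in\mathbb R$ and $S^*=-S$.*

*Proof* Suppose the interior is empty. Theorem 2 shows that $A$ is affine. If $\dim\mathbb H\geq3$, Lemmas 3 and 2 show that any three values of $\Phi_A$ are collinear. A nonvertical line gives case 2, and a vertical line gives case 3. Conversely, in the three cases the SRG lies in two circles [8, Proposition 4.1], one circle, or one line. □

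The resolvent carries this rigidity over to multi-valued operators.

**Corollary 2** *Let $\dim\mathbb H\ge2$. If the SRG of a maximally monotone $A:\mathbb H\rightrightarrows\mathbb H$ has empty interior, then the graph of $A$ is an affine subspace.*

*Proof* By Minty's theorem [1], $(I+A)^{-1}$ is nonexpansive and defined everywhere. Its SRG is obtained from that of $A$ by a translation and an inversion [6, Proposition 7], so it has empty interior. By Theorem 2, $(I+A)^{-1}$ is affine. □

Once the SRG has interior, its shape can be very general. A real Hilbert space of even or infinite dimension has an orthogonal complex structure, which we use to multiply vectors by complex numbers.

**Theorem 3** *Let $\mathbb H$ have positive even dimension or infinite dimension, and let $U\subset\mathbb C$ be nonempty, bounded, connected, and open. There is a smooth Lipschitz operator $A:\mathbb H\to\mathbb H$ with $\mathcal G(A)=U\cup\{\bar z:z\in U\}$.*

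*Proof* Write $D(z)=\operatorname{dist}(z,\mathbb C\setminus U)$. Let $c:\mathbb R\to U$ be a smooth path, constant on $(-\infty,0]$, with $|c'|\le D(c)/2$. Define the smooth operator
$$Ax=c(\log\|x\|)\,x,\qquad A0=0.$$
If $\|x\|=e^a\ge\|y\|=e^b$, then
$$Ax-Ay=c(a)(x-y)+\big(c(a)-c(b)\big)y.\tag{8}$$
Since $D$ is $1$-Lipschitz, Gronwall's inequality gives $|c(a)-c(b)|\le D(c(a))(e^{(a-b)/2}-1)$. Also $\|x-y\|\ge(e^{a-b}-1)\|y\|$. By (1), $s_A(x,y)$ is within $D(c(a))/2$ of $c(a)$ or its conjugate. The same holds when $y=0$. This proves one inclusion and shows that $A$ is Lipschitz.

For the other inclusion, take $z\in U$ and $\varepsilon=D(z)/100$. Suppose that $c(a_0+t)=z+\varepsilon t$ for $|t|\le3$. Apply (8) with $\|x\|=e^{a_0+t}$, $|t|\le2$, and $y=\lambda x$, $|\lambda|=1/e$. We obtain
$$z+\varepsilon\Big(t+\frac{\lambda}{1-\lambda}\Big)\in\mathcal G(A).$$
The numbers $\lambda/(1-\lambda)$ form the circle with center $1/(e^2-1)$ and radius $e/(e^2-1)>1/3$. So $\mathcal G(A)$ contains the open disk of radius $\varepsilon/3$ about $z$.

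Countably many such disks cover $U$. Since $U$ is open and connected, we can choose $c$ to run through the corresponding segments one after another, joining them smoothly and slowly enough that $|c'|\le D(c)/2$. □

The hyperbolic convexity that Pates [12] established for linear operators therefore fails for smooth nonlinear ones. Finally, in even dimension the inradius of a region determines, up to a universal factor, how much nonlinearity the region permits.

**Corollary 3** *Let $n\geq2$ be even, and let $\Omega\subset\mathbb C$ be bounded and symmetric about the real axis, with inradius $\rho>0$. Then*
$$2\rho\ \le\ \sup\{N(A)\ :\ A:\mathbb R^n\to\mathbb R^n,\ \mathcal G(A)\subseteq\Omega\}\ \le\ C\rho,$$
*where $C$ is the constant of Theorem 1.*

*Proof* The upper bound is Theorem 1. For $r<\rho$, choose a closed disk of radius $r$ in $\Omega$, with center $a\in\mathbb C$. By (1), the operator of Example 1 with this complex $a$ has its SRG in $\Omega$, and it has $N=2r$. □

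## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
2. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. American Mathematical Society (2000)
3. Brickman, L.: On the field of values of a matrix. Proceedings of the American Mathematical Society **12**, 61–66 (1961)
4. Brudnyi, Y.A., Kalton, N.J.: Polynomial approximation on convex subsets of $\mathbb R^n$. Constructive Approximation **16**, 161–199 (2000)
5. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)
6. Hannah, R., Ryu, E.K., Yin, W.: Scaled relative graph. Manuscript dated October 10, 2016
7. Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)
8. Huang, X., Ryu, E.K., Yin, W.: Scaled relative graph of normal matrices. arXiv:2001.02061 (2020)
9. John, F.: Rotation and strain. Communications on Pure and Applied Mathematics **14**, 391–413 (1961)
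10. Kovalev, L.V., Onninen, J.: On invertibility of Sobolev mappings. arXiv:0812.2350 (2008)
11. Mazur, S., Ulam, S.: Sur les transformations isométriques d'espaces vectoriels normés. Comptes Rendus de l'Académie des Sciences **194**, 946–948 (1932)
12. Pates, R.: The scaled relative graph of a linear operator. arXiv:2106.05650 (2021)
13. Poláčik, P., Quittner, P., Souplet, P.: Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. Duke Mathematical Journal **139**, 555–579 (2007)
14. Reimann, H.M.: Ordinary differential equations and quasiconformal mappings. Inventiones Mathematicae **33**, 247–270 (1976)
15. Ryu, E.K., Hannah, R., Yin, W.: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Mathematical Programming **194**, 569–619 (2022)
16. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
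17. Zalcman, L.: A heuristic principle in complex function theory. American Mathematical Monthly **82**, 813–817 (1975)
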